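# How Accurate Is Non-stationary Reflected Brownian Motion? Sharp Error Bounds for Markovian Queues in Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the worst-case error made when a series of $d$ Markovian single-server queues with time-varying rates is replaced by non-stationary reflected Brownian motion (RBM). The error is measured by expected convex Lipschitz costs of the number of customers at consecutive stations. For one station it is bounded by an absolute constant, for all rate functions, initial states and times. For $d\ge2$ we assume that, at any moment, at most one of the $d+1$ rates is small relative to their sum. The error is then $O(\log\log n)$, where $n$ is the expected number of arrivals and potential services, and this order is attained. Neither smoothness of the rates nor stability is required. As an application, we justify the use of RBM to choose the warm-up period of an $M_t/M_t/1$ simulation.

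## 1 Introduction

This paper studies the accuracy of non-stationary RBM as a model for queues whose rates change over time. Mousavi and Glynn (2013) showed how to sample one-dimensional non-stationary RBM exactly. They proposed to use it both as a model of congestion and as a tool for planning simulations of the underlying queue. Exact sampling removes the discretization error, but both uses also depend on the distance between the RBM and the queue. To allow for that distance, they suggest doubling the warm-up period found for the RBM. We quantify the distance for Markovian queues in series.

Customers arrive at rate $\lambda_0(s)$ and visit stations $1,\dots,d$ in order. Station $i$ has a single exponential server of rate $\lambda_i(s)$ and starts with $x_i$ customers. The rates are nonnegative, deterministic and locally integrable. Put $\Lambda_i(t)=\int_0^t\lambda_i(s)\,ds$ and $\Lambda=\Lambda_0+\dots+\Lambda_d$. The queue lengths satisfy

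$$Q_i=x_i+Y_{i-1}-Y_i+L_i-L_{i-1},\qquad L_i(t)=\sup_{s\le t}\big(Y_i(s)-Y_{i-1}(s)+L_{i-1}(s)-x_i\big)^+, \tag{1.1}$$

where $L_0=0$ and $Y_i=N_i\circ\Lambda_i$ for independent unit Poisson processes $N_i$.

Taking instead $Y_i=\Lambda_i+B_i\circ\Lambda_i$, with independent standard Brownian motions $B_i$, defines the RBM $X=(X_1,\dots,X_d)$. It is a time-varying version of the process of Harrison and Reiman (1981). For $d=1$ it has drift $\lambda_0-\lambda_1$ and infinitesimal variance $\lambda_0+\lambda_1$.

**Assumption 1.1.** There is $\delta>0$ such that $\lambda_i(s)+\lambda_j(s)\ge\delta\sum_{l=0}^d\lambda_l(s)$ for all $s$ and all $i\ne j$.

For $d=1$ this always holds, with $\delta=1$. For $d\ge2$ it allows any one rate to vanish at a time. Define

$$\ell_1(n)=1,\qquad \ell_d(n)=\log\log(n+16)\quad(d\ge2).$$

**Theorem 1.2.** *Under Assumption 1.1 there is a constant $C$, depending only on $d$ and $\delta$, such that*

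$$\big|\mathbb E\,h\big(Q_i(t)+\dots+Q_j(t)\big)-\mathbb E\,h\big(X_i(t)+\dots+X_j(t)\big)\big|\le C\,\ell_d(\Lambda(t))$$

*for all initial states, all $t\ge0$, all $1\le i\le j\le d$ and all convex $1$-Lipschitz $h$. For $d=1$ the bound is an absolute constant, with no condition on the rates.*

**Theorem 1.3.** *Let $d\ge2$. There is $c>0$ such that, for every sufficiently large $n$, there are rates with values in $[1/2,3/2]$ and a time $t$ with $\Lambda(t)\le n$ for which, starting empty,*

$$\mathbb E\big[X_1(t)+X_2(t)\big]-\mathbb E\big[Q_1(t)+Q_2(t)\big]\ge c\log\log n .$$

For arbitrary rates, the best earlier bound known to us is $O(\log n)$, with $n=\Lambda(t)$. It comes from the strong approximation of Komlós, Major and Tusnády (1975); see Mandelbaum and Massey (1995) for time-dependent queues and Glynn and Whitt (1991) for queues in series. That bound holds pathwise, whereas ours concerns expectations at a fixed time.

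Errors of order one, and finer expansions, are known for single queues with constant parameters in steady state. See Blanchet and Glynn (2006), Huang and Gurvich (2018), Gaunt and Walton (2020), and Braverman and Scully (2024). Nagaev (1970) and Sakhanenko (1974) removed the logarithm for random walks crossing Lipschitz boundaries. Their bounds grow linearly with the Lipschitz constant on the diffusion scale, which here can be of order $\sqrt n$.

The main difficulty is that Poisson noise is skewed. Each of the $\log n$ time scales can contribute a third-order error of size one. We show that these contributions cancel, by an identity for three sorted paths which uses the equality of the Poisson mean and third cumulant. What survives is the time during which three different streams $Y_i$ compete to be the bottleneck. This cannot happen with one station. With two or more stations its expected duration is $O(\log\log n)$.

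Several tools are borrowed. Path formulas for queues in series and their log-sum-exp versions appear in Glynn and Whitt (1991) and O'Connell and Yor (2001). Lindeberg's method was applied to a smoothed maximum by Chatterjee (2005), and a randomized version was used by Deng and Zhang (2020). Comparison through an intermediate law with three matching moments and a Gaussian component appears in Zhilova (2020) and Gao and Zhang (2026).

Section 2 applies Theorem 1.2 to simulation planning. Section 3 reduces the theorem to a path model, and Section 4 counts the nearly optimal paths. Sections 5 and 6 compare Poisson and Gaussian inputs. Section 7 proves Theorem 1.3.

## 2 Planning Simulations with the Brownian Model

Let $Q^s$ and $X^s$ be the queue and the RBM restarted from the empty state at time $s$. The planning problem is as follows.

> *If a restart is harmless for the RBM at time $t$, how much earlier must the queue be restarted?*

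For $d=1$, Mousavi and Glynn bound the effect of restarting the RBM at time $s'$ by the probability that $X$ stays positive on $[s',t]$. The same probability controls the queue, once a margin is added.

**Proposition 2.1.** *Let $d=1$, $0\le s<s'\le t$ and $w=\Lambda(s')-\Lambda(s)>0$. For an absolute constant $C$,*

$$\sup_A\big|\mathbb P(Q^s(t)\in A)-\mathbb P(Q(t)\in A)\big|\le \mathbb P\big(X>0\text{ on }[s',t]\big)+\frac{C}{\sqrt w}.$$

*Proof.* Let $Y=Y_0-Y_1$, $S=Y(s')-Y(s)$ and $V=\sup_{s'\le u\le t}(Y(s')-Y(u))$. Write $\bar S,\bar V$ for the Brownian versions. The two queues agree at time $t$ unless $Q>0$ on $[s,t]$, and that event implies $Q(s)+S>V$.

The variables $Q(s)$, $S$ and $V$ are independent. By the Berry–Esseen theorem, replacing $S$ by $\bar S$ changes $\mathbb P(Q(s)+S>V)$ by at most $C/\sqrt w$. The distribution function of $\bar S$ is a difference of two convex $C/\sqrt w$-Lipschitz functions. Also, $V$ is distributed as a queue started empty, with the two rates interchanged and reversed in time. Theorem 1.2 therefore lets us replace $Q(s)$ by $X(s)$, and then $V$ by $\bar V$, at cost $C/\sqrt w$.

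Finally, $X(s)+\bar S>\bar V$ implies $X(s')>\bar V$, and hence $X>0$ on $[s',t]$. ∎

Measure time in expected events. If the RBM criterion gives tolerance $\epsilon$ for a warm-up period $u$, then the period $2u$ gives tolerance $\epsilon+C/\sqrt u$ for the queue. An additive margin of order $\epsilon^{-2}$ already gives tolerance $2\epsilon$, whatever the rates.

**Proposition 2.2.** *Let $\mathcal W$ be the Wasserstein distance for the $\ell^1$ norm. Under Assumption 1.1, for all $s\le t$,*

$$\big|\mathcal W(Q(t),Q^s(t))-\mathcal W(X(t),X^s(t))\big|\le C(d,\delta)\,\ell_d(\Lambda(t)).$$

*Proof.* The solution of (1.1) is coordinatewise monotone in its initial state (Kella and Whitt, 1996). Hence each distance equals the difference of the expected total populations. Apply Theorem 1.2 twice. ∎

## 3 Reduction to a Path Model

From now on $|\cdot|$ is the maximum norm. Constants $C,c$ depend only on $d$, $\delta$ and the constant $K$ introduced below.

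### 3.1 Normalizations

Stations $1,\dots,j$ are unaffected by later stations and inherit Assumption 1.1, so we may take $j=d$. After a time change, $\sum_l\lambda_l\equiv1$ and $t=n$. Over a bounded time interval the queues move by $O(1)$ in $L^1$. We may thus assume that $n\ge2$ is an integer.

Let $Y^*=\sum_l\sup_{s\le n}|Y_l(s)|$. In both models, Doob's inequality gives $\mathbb E(Y^*-2n)^+\le C$. Induction in (1.1) gives $L_l(n)\le(2Y^*-x_l)^+$. So if $x_l>4n$, lowering it to $4n$ shifts the $l$th queue by a constant and otherwise changes the system by $O(1)$ in $L^1$. We may assume that all $x_l\le4n$.

On $[0,\infty)$ we have $h(y)=h(0)+h'(0+)y+\int_{(0,\infty)}(y-z)^+dh'(z)$. It therefore suffices to treat $h(y)=(y-z)^+$ with $z\ge0$. The sum of queue lengths in question is at most $4dn+3Y^*$, so we may also assume $z\le(4d+6)n$.

Put $D_l=x_{l+1}+\dots+x_d+Y_l-L_l$. The $l$th queue equals $D_{l-1}-D_l$, and

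$$(D_{i-1}-D_d-z)^+=D_{i-1}-\min_l\big(D_l+z\mathbf 1\{l\ge i\}\big).$$

It is enough to compare, in the two models, the means of

$$M=-\min_l\big(D_l(n)+z\mathbf 1\{l\ge i\}\big).$$

Indeed, the case $z=0$ for a shorter line handles $D_{i-1}$ when $i\ge2$, and the means of $D_0$ agree.

Set $a(l)=-D_l(0)$ and $b(l)=-z\mathbf 1\{l\ge i\}$. Iterating (1.1) gives

$$M=\sup\Big\{a(p)-\sum_{l=p}^{q}\big(Y_l(t_{l+1})-Y_l(t_l)\big)+b(q)\Big\}, \tag{3.1}$$

where the supremum is over $0\le p\le q\le d$ and $0=t_p\le\dots\le t_{q+1}=n$. We call the indices $l$ *lines* and the intermediate times *switches*.

### 3.2 Arrays and paths

**Definition 3.1.** An *array* is a sequence of independent vectors $\xi_k=m_k+\zeta_k\in\mathbb R^{d+1}$, $1\le k\le n$, with $\mathbb E\zeta_k=0$. It is *admissible* if

$$|m_k|\le K,\qquad \operatorname{Cov}\zeta_k\ge K^{-1}I,\qquad \mathbb E e^{8|\zeta_k|}\le K.$$

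It is *smooth* if, in addition, each $\zeta_k$ is the sum of an $N(0,K^{-2}I)$ vector and an independent vector.

We call $\zeta_k$ the *noise* at step $k$. Each step may carry auxiliary randomness, independently of the other steps.

A *path* is a sequence $\pi_0\le\dots\le\pi_{n+1}$ in $\{0,\dots,d\}$. Its weight is

$$H(\pi)=a(\pi_0)+\sum_{k=1}^n\xi_{k,\pi_k}+b(\pi_{n+1}).$$

Throughout, $a$ is nondecreasing, $b$ is nonincreasing, and their increments are at most $Kn$ in absolute value.

For a set $\mathcal A$ of paths let $F(\mathcal A)=\log\sum_{\pi\in\mathcal A}e^{H(\pi)}$. Write $F$ when $\mathcal A$ contains all paths. Let $\mu(\pi)=e^{H(\pi)-F}$, and let $\langle\cdot\rangle$ denote averaging over independent paths drawn from $\mu$. The entropy of $\mu$ is $\operatorname{Ent}=F-\langle H\rangle$.

Suppose that $H(\pi)$ is perturbed by $y\cdot T(\pi)$, where $|T|\le1$. Each $y$-derivative of order at most three of $\mu(\mathcal A)$ is then $O(\mu(\mathcal A))$, and likewise for conditional probabilities. Consequently

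$$\mu(\mathcal A)-\mu(\mathcal A\mid\mathcal C^c)=\mu(\mathcal C)\big[\mu(\mathcal A\mid\mathcal C)-\mu(\mathcal A\mid\mathcal C^c)\big] \tag{3.2}$$

and its derivatives up to order three are $O(\mu(\mathcal C))$.

We use three arrays. Let $\lambda_{k,l}=\Lambda_l(k)-\Lambda_l(k-1)$, and let $g_k$ and $g_{k,l}$ be standard normal. Let $\eta_{k,l}$ have mean zero and take as its values the roots of $y^2-2y-\lambda_{k,l}/2$. It is bounded, with variance $\lambda_{k,l}/2$ and third moment $\lambda_{k,l}$. With all ingredients independent, define

$$\begin{aligned}
\xi^P_{k,l}&=g_k-\mathrm{Poisson}(\lambda_{k,l}),\\
\xi^S_{k,l}&=g_k-\lambda_{k,l}-\sqrt{\lambda_{k,l}/2}\;g_{k,l}-\eta_{k,l},\\
\xi^G_{k,l}&=g_k-\lambda_{k,l}-\sqrt{\lambda_{k,l}}\;g_{k,l}.
\end{aligned}$$

The common terms $g_k$ affect neither $\mu$ nor $\mathbb EF$. Apart from them, $\xi^P$ and $\xi^G$ are the increments of $-Y$ in the two models.

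All three arrays have means $m_{k,l}=-\lambda_{k,l}$ and the same covariances. The third central moment tensors of $\xi^P_k$ and $\xi^S_k$ are equal and diagonal, with entries $m_{k,l}$.

By Assumption 1.1, for each $k$ all but at most one of the $\lambda_{k,l}$ are at least $\delta/2$. Hence $\frac12\sum_l\lambda_{k,l}v_l^2+(\sum_lv_l)^2\ge c|v|^2$. So, for some $K=K(d,\delta)$, the three arrays are admissible, and $\xi^S$ and $\xi^G$ are smooth.

## 4 Counting Nearly Optimal Paths

Let $\Pi_{k,r}$ be the set of paths that are constant on $[k-r,k+r]\cap[0,n+1]$. Thus $\Pi_{k,0}$ contains all paths. For integers $r\ge1$ and $1\le k\le n$, define

$$\Gamma_{k,r}=F(\Pi_{k,2r})-F(\Pi_{k,r}^c),\qquad w_{k,r}=\mathbb E\,\omega(\Gamma_{k,r}/\sqrt r),\qquad \omega(y)=(1+y^+)^{-3}.$$

The variable $\Gamma_{k,r}$ measures the cost of switching near $k$. It is nonincreasing in $r$, and $\mu(\Pi^c_{k,r})\le\min(1,e^{-\Gamma_{k,r}})$.

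We will repeatedly set the noise to zero on one or two intervals of $O(r)$ steps. Write $\Gamma^\circ$ for the resulting value of $\Gamma_{k,r}$. Since a path switches at most $d$ times,

$$|\Gamma_{k,r}-\Gamma^\circ|\le\sqrt r\,\Omega, \tag{4.1}$$

where $\sqrt r\,\Omega$ is a constant multiple of the largest partial sum of the removed noise. The variable $\Omega$ is independent of $\Gamma^\circ$. By the Doob and Rosenthal inequalities, each of its moments is bounded. In particular,

$$\mathbb E\,\omega(\Gamma^\circ/\sqrt r)\le Cw_{k,r}. \tag{4.2}$$

The next lemma says that, on every scale and for any drift, the expected number of competitive switching locations is bounded.

**Lemma 4.1.** *For every admissible array and every $r\ge1$, $\sum_k w_{k,r}\le Cr$.*

*Proof.* Let $\mathcal N(r,y)=\sum_k\mathbb P(\Gamma_{k,r}<y)$, which is nondecreasing in both arguments. If $\Gamma_{k,r}<0$, then $\mu(\Pi_{k,2r}^c)>1/2$. A path lies in $\Pi^c_{k,2r}$ for at most $4dr$ values of $k$. Hence $\mathcal N(r,0)\le8dr$.

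Consider $k$ with $2r<k\le n-2r$; there are at most $4r$ other values. Define $\Gamma^\circ$ by removing the noise on the two buffers $[k-2r,k-r)$ and $(k+r,k+2r]$. We claim that for each integer $A\ge1$ there are $r_A$ and $C_A$ such that

$$\mathbb P\big(\Gamma^\circ<(A+1)\sqrt r\big)\le C_A\,\mathbb P(\Gamma_{k,r}<0),\qquad r\ge r_A. \tag{4.3}$$

The set $\Pi^c_{k,r}$ is the union of the $d$ sets $\mathcal I_l=\{\pi_{k-r}<l\le\pi_{k+r}\}$. Condition on the noise outside the buffers, and choose the $l$ that maximizes $F(\mathcal I_l)$ when the buffer noise is zero.

Consider the event that the partial sums of the noise in each buffer stay within $\sqrt r$ of a linear trajectory. In the left buffer the trajectory rises by $A'\sqrt r$ on lines below $l$ and is zero on the others. In the right buffer it rises by $A'\sqrt r$ on lines at least $l$ and is zero on the others. On this event each path in $\mathcal I_l$ gains at least $(2A'-C)\sqrt r$, while each path in $\Pi_{k,2r}$ gains at most $(A'+C)\sqrt r$. Therefore

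$$\Gamma_{k,r}\le\Gamma^\circ+\log d-(A'-2C)\sqrt r .$$

For fixed $A'$ and large $r$, the event has probability bounded below, uniformly over admissible arrays. Indeed, along any sequence of arrays with $r\to\infty$, the functional central limit theorem gives a subsequence on which the rescaled partial sums converge to a continuous Gaussian process. That process has an independent nondegenerate Brownian component, so it charges every such tube. Taking $A'$ large proves (4.3).

By (4.1), there is an integer $C_0$ with $\mathbb P(\Gamma^\circ<y)\le2\mathbb P(\Gamma_{k,r}<y+C_0\sqrt r)$ for all $y$. Splitting according to the size of $\Omega$ gives

$$\mathbb P(\Gamma_{k,r}<\sqrt r)\le\mathbb P\big(\Gamma^\circ<(A+1)\sqrt r\big)+C\sum_{j\ge A}j^{-4}\,\mathbb P\big(\Gamma_{k,r}<(j+2+C_0)\sqrt r\big).$$

Let $\mathcal N^*=\sup_{r\ge r_A}\mathcal N(r,\sqrt r)/r$, which is at most $n$. For integers $j\ge1$ and $r\ge r_A$, monotonicity gives $\mathcal N(r,j\sqrt r)\le\mathcal N(j^2r,j\sqrt r)\le j^2r\mathcal N^*$. Summing over $k$, we obtain

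$$\mathcal N^*\le4+8dC_A+(C/A)\,\mathcal N^*,$$

where $C$ does not depend on $A$. Fixing $A\ge2C$ bounds $\mathcal N^*$. By monotonicity again, $\mathcal N(r,y)\le C(r+y^2)$ for all $r\ge1$ and $y\ge0$. The lemma follows because $\omega$ decays cubically. ∎

**Lemma 4.2.** *For an admissible array, suppose that $U_k\ge0$ depends only on the randomness of the steps in $[k-r,k+r]$. Then*

$$\sum_k\mathbb E\big[U_k\,\mu(\Pi^c_{k,r})\big]\le Cr\max_k\|U_k\|_2 .$$

*Proof.* Remove the noise of those steps. By (4.1), $\mu(\Pi^c_{k,r})\le C\omega(\Gamma^\circ/\sqrt r)(1+\Omega)^3$. The variable $\Gamma^\circ$ is independent of $(U_k,\Omega)$. Apply the Cauchy–Schwarz inequality, (4.2) and Lemma 4.1. ∎

**Lemma 4.3.** *For every admissible array, $\mathbb E\operatorname{Ent}\le C$. In both the Poisson and the Brownian model, $|\mathbb EM-\mathbb EF|\le C$.*

*Proof.* A path is determined by its crossing times $\tau_l=\#\{k:\pi_k<l\}\in\{0,\dots,n+2\}$, for $1\le l\le d$. If $\tau_l=k\in[1,n]$, then $\pi\in\Pi^c_{k,1}$. The entropy of a probability vector $p$ is at most $2\log\sum_j\sqrt{p_j}$. By subadditivity,

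$$\operatorname{Ent}\le2d\log\Big(3+\sum_k\mu(\Pi^c_{k,1})^{1/2}\Big).$$

Since $\mu(\Pi^c_{k,1})^{1/2}\le C\omega(\Gamma_{k,1})$, the first claim follows from Lemma 4.1 and Jensen's inequality.

For the second claim, drop the terms $g_k$. Restricting (3.1) to integer switches gives $M\ge\max H\ge F-\operatorname{Ent}$. Conversely, let $O_k$ be the largest oscillation of any $Y_l$ on $[k-1,k]$. Rounding a switch in $(k-1,k]$ up to $k$ changes the weight by at most $2O_k$, and the rounded path lies in $\Pi^c_{k,1}$. Thus

$$M\le F+\log\Big(1+\sum_k\mu(\Pi^c_{k,1})\,e^{2dO_k}\Big).$$

Apply Jensen's inequality and Lemma 4.2 with $r=1$. ∎

## 5 Comparison of Inputs with Three Matching Moments

Let $f_k(y)$ be the expectation of $F$ when $\zeta_k$ is replaced by a deterministic vector $y$. We decompose $f_k$ according to the distance from $k$ to the nearest switch.

Let $r$ run over $1,2,4,\dots,\bar r$, where $\bar r$ is the first power of two above $n$. With $\zeta_k=y$, put

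$$f_{k,r}(y)=\mathbb E\big[F(\Pi_{k,\lfloor r/2\rfloor})-F(\Pi_{k,r})\big].$$

For $r=\bar r$, omit the subtracted term and redefine $w_{k,\bar r}=1$. Then $f_k=\sum_rf_{k,r}$, and Lemma 4.1 remains true.

Let $S$ be the total noise of the steps other than $k$ within distance $\lfloor r/2\rfloor$ of $k$. For $r\ge2$ there are between $r/4$ and $r$ such steps.

**Lemma 5.1.** *For an admissible array,*

$$|\nabla f_{k,r}(y)|\le C(1+|y|)^6w_{k,r},\qquad|\nabla f_{k,r}(y)-\nabla f_{k,r}(0)|\le Cr^{-1/4}(1+|y|)^4w_{k,r}. \tag{5.1}$$

*If $S$ has an independent $N(0,s^2I)$ summand, then*

$$|\nabla^4f_{k,r}(y)|\le Cs^{-3}(1+|y|)^6w_{k,r}. \tag{5.2}$$

*For $r=1$, (5.2) always holds with $s=1$.*

*Proof.* Condition on all steps at distance greater than $\lfloor r/2\rfloor$ from $k$. Paths in the two sets are constant on the remaining steps. The gradient of the expression inside the expectation is therefore a function $\psi(S+y)$.

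This function is the difference between the laws of $\pi_k$ under $\mu(\cdot\mid\Pi_{k,\lfloor r/2\rfloor})$ and under $\mu(\cdot\mid\Pi_{k,r})$. Hence

$$|\psi|\le\mu(\Pi^c_{k,r}\mid\Pi_{k,\lfloor r/2\rfloor})\le\min(1,e^{-\Gamma_{k,r}}).$$

Since $\psi$ depends only on the total $S+y$, we may evaluate this bound with that total placed at step $k$ and no other noise on the remaining steps. Let $\Gamma^\circ$ correspond to zero noise on all the remaining steps. Then

$$|\psi(S+y)|\le\min\big(1,e^{2|S+y|-\Gamma^\circ}\big)\le C(1+|y|)^6(1+|S|/\sqrt r)^6\,\omega(\Gamma^\circ/\sqrt r)^2. \tag{5.3}$$

For $r=\bar r$ the same bound holds with $\Gamma^\circ=0$.

The first estimate in (5.1) follows from (5.3) and (4.2). For (5.2), move three derivatives onto the Gaussian density, and then use (5.3) and the Cauchy–Schwarz inequality. For $r=1$ use (3.2) instead.

Each of the laws that make up $\psi(v)$ has the form $p_l(v)=e^{\alpha_l+v_l}/\sum_je^{\alpha_j+v_j}$. It satisfies

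$$|\nabla p(v)|\le C\sum_{l\ne j}e^{-|\alpha_l+v_l-\alpha_j-v_j|}.$$

By the Berry–Esseen theorem, $S_l-S_j$ gives mass at most $C/\sqrt r$ to any unit interval. So the conditional expectation of $\psi(S+y)-\psi(S)$ is at most $C|y|/\sqrt r$ in norm. By (5.3) it is also at most $C(1+|y|)^6\omega(\Gamma^\circ/\sqrt r)^2$. The geometric mean of these two bounds, together with (4.2), gives the second estimate in (5.1). ∎

Given two arrays with the same means and with noises $\zeta,\zeta'$, form their *$\epsilon$-mixture* by using $\zeta'_k$ with probability $\epsilon$ and $\zeta_k$ otherwise, independently over $k$. The mean of $F$ is affine in the law of each step. Hence

$$\frac{d}{d\epsilon}\mathbb EF=\sum_k\big[\mathbb Ef_k(\zeta'_k)-\mathbb Ef_k(\zeta_k)\big], \tag{5.4}$$

where every $f_k$ is computed for the same mixture. This is what allows us to sum over $k$ with Lemma 4.1.

**Proposition 5.2.** $|\mathbb EF(\xi^P)-\mathbb EF(\xi^S)|\le C$.

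*Proof.* Use the mixture that chooses $\xi^S_k$ with probability $\epsilon$. It is admissible. Since the means agree, (5.1) bounds the contribution of $f_{k,r}$ to (5.4) by $Cr^{-1/4}w_{k,r}$.

For a second bound, let $r\ge2$ and condition on the choices made at the steps that make up $S$. This leaves the law of $\Gamma^\circ$ unchanged and keeps the moments of $S/\sqrt r$ bounded. So the proof of Lemma 5.1 applies conditionally, with the same $w_{k,r}$.

Except with probability $e^{-c\epsilon r}$, at least $\epsilon r/8$ of these steps come from $\xi^S$. Then (5.2) holds with $s^2=c\epsilon r$. Because three moments agree, Taylor's theorem bounds the contribution by $C(\epsilon r)^{-3/2}w_{k,r}$. On the exceptional event use the first estimate in (5.1). For $r=1$ the resulting bound is trivial.

By Lemma 4.1,

$$\Big|\frac d{d\epsilon}\mathbb EF\Big|\le C\sum_{r\text{ dyadic}}\min\big(r^{3/4},\epsilon^{-3/2}r^{-1/2}\big)\le C\epsilon^{-9/10}.$$

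This is integrable on $(0,1)$. ∎

## 6 Analysis of the Skewness Term

It remains to compare $\xi^S$ with $\xi^G$. Their mixtures are smooth. By (5.2) and Lemma 4.1,

$$|\nabla^4f_k(y)|\le C(1+|y|)^6e_k,\qquad e_k=\sum_rr^{-3/2}w_{k,r},\qquad\sum_ke_k\le C.$$

Taylor's theorem shows that the derivative (5.4) equals $\frac16\sum_{k,l}m_{k,l}\,\partial_l^3f_k(0)+O(1)$. Here we have used that the third central moment of $\xi^S_{k,l}$ equals its mean.

Write $\partial_{k,l}=\partial/\partial\xi_{k,l}$. Since $\mathbb E\zeta_k=0$,

$$\mathbb E\big[\xi_{k,l}\,\partial^3_{k,l}F\big]=\mathbb E\big[(m_{k,l}+\zeta_{k,l})\,\partial_l^3f_k(\zeta_k)\big]=m_{k,l}\,\partial_l^3f_k(0)+O(e_k).$$

Consequently

$$\frac d{d\epsilon}\mathbb EF=\frac16\,\mathbb E\,\Sigma+O(1),\qquad\Sigma=\sum_{k,l}\xi_{k,l}\,\partial^3_{k,l}F. \tag{6.1}$$

### 6.1 An identity for three paths

Draw three independent paths from $\mu$, and sort their values at each index. This produces paths $\pi^1\le\pi^2\le\pi^3$ with the same total weight. Let $\mathcal E_k$ be the event $\pi^1_k<\pi^2_k<\pi^3_k$. For a function $g$ of a path, write

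$$[g]=\big\langle g(\pi^1)-2g(\pi^2)+g(\pi^3)\big\rangle .$$

**Lemma 6.1.** *For every realization of the array,*

$$3\Sigma=[H]-[a(\pi_0)]-[b(\pi_{n+1})]+3\sum_k\big\langle\xi_{k,\pi^2_k}\mathbf 1_{\mathcal E_k}\big\rangle,\qquad\big|[H]\big|\le6\operatorname{Ent}.$$

*Proof.* Let $p=\mu(\pi_k=l)$, and let $\nu_{k,l}$ count how many of the three paths use line $l$ at step $k$. Then

$$3\,\partial^3_{k,l}F=3p(1-p)^2-3p^2(1-p)=\big\langle\mathbf 1\{\nu_{k,l}=1\}-\mathbf 1\{\nu_{k,l}=2\}\big\rangle. \tag{6.2}$$

Checking the four possible patterns of equalities among $\pi^1_k\le\pi^2_k\le\pi^3_k$ gives

$$\sum_l\xi_{k,l}\big(\mathbf 1\{\nu_{k,l}=1\}-\mathbf 1\{\nu_{k,l}=2\}\big)=\xi_{k,\pi^1_k}-2\xi_{k,\pi^2_k}+\xi_{k,\pi^3_k}+3\,\xi_{k,\pi^2_k}\mathbf 1_{\mathcal E_k}.$$

Summing over $k$ proves the identity.

The three numbers $F-H(\pi^j)$ are nonnegative. Their sum is unchanged by sorting, so its average is $3\operatorname{Ent}$. This gives the bound on $[H]$. ∎

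### 6.2 The boundary terms

**Lemma 6.2.** *For a smooth array, $\big|\mathbb E\,[a(\pi_0)]\big|+\big|\mathbb E\,[b(\pi_{n+1})]\big|\le C$, with the brackets as defined above.*

*Proof.* Reversing both time and the order of the lines exchanges the two terms, so we treat the first. Put $x_l=a(l)-a(l-1)\in[0,Kn]$. Regard $a$ as $a(0)+\sum_lx_l\mathbf 1\{\cdot\ge l\}$. The computation in (6.2) gives

$$[a(\pi_0)]=3\sum_lx_l\,\frac{\partial^2}{\partial x_l^2}\,\mu(\pi_0\ge l).$$

Fix $l$, and let $r=\min(n,\lfloor c_1x_l\rfloor)$ for a small constant $c_1$. If $r=0$, the $l$th term is bounded. Otherwise $r\ge cx_l$.

Let $\mathcal C=\{\pi_0<l\le\pi_r\}$. For a path in $\mathcal C$, replace $\pi_0,\dots,\pi_{r-1}$ by $\pi_r$. This raises its weight by at least $x_l-2\sum_{k\le r}|\xi_k|$, and the map is at most $(r+1)^d$-to-one. For small $c_1$ it follows that

$$\mathbb E\mu(\mathcal C)\le(r+1)^de^{-x_l+Cr}\le C/x_l .$$

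By (3.2), we may replace $\mu(\pi_0\ge l)$ by $\mu(\pi_0\ge l\mid\mathcal C^c)$.

On $\mathcal C^c$, the indicator of $\pi_k\ge l$ is constant for $0\le k\le r$. Adding $s$ to $x_l$ is then the same as adding $s/r$ to each $\xi_{k,j}$ with $k\le r$ and $j\ge l$. In this direction the array has an independent Gaussian coordinate of variance at least $cr$. Moving two derivatives onto its density bounds the second derivative of $\mathbb E\mu(\pi_0\ge l\mid\mathcal C^c)$ by $C/r\le C/x_l$. ∎

### 6.3 Competition among three lines

Let $T_k=\langle\mathbf 1_{\mathcal E_k}\rangle$. When $d=1$ there are only two lines, so $T_k=0$.

**Lemma 6.3.** *For a smooth array, $\sum_k\mathbb ET_k\le C\log\log(n+16)$.*

*Proof.* Fix $k$, a line $0<l<d$, and powers of two $\rho\le k$ and $r\le n-k+1$. Let $\mathcal B$ consist of the paths whose steps on line $l$, within $[1,n]$, form an interval $[s,s']\ni k$ with

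$$\rho\le k-s+1<2\rho,\qquad r\le s'-k+1<2r.$$

Define also

$$\mathcal A=\{\pi_k<l,\ \pi_{k+r-1}\le l\},\qquad\mathcal C=\{\pi_k>l,\ \pi_{k-\rho+1}\ge l\}.$$

On $\mathcal E_k$, the sorted triple belongs to $\mathcal A\times\mathcal B\times\mathcal C$ for some $(l,\rho,r)$. Sorting preserves the product of the three $\mu$-probabilities. It only permutes the three crossing times of each line, so it is at most $6^d$-to-one. Hence

$$T_k\le6^d\sum_{l,\rho,r}\mu(\mathcal A)\mu(\mathcal B)\mu(\mathcal C). \tag{6.3}$$

*Step 1: bounding one term.* Add $y_1/\rho$ to the entries on lines below $l$ at steps in $(k-\rho,k]$. Add $y_2/r$ to the entries on lines above $l$ at steps in $[k,k+r)$. Denote the resulting measure by $\mu_y$.

Every path weight is nondecreasing in $y=(y_1,y_2)$. Paths in $\mathcal A$, $\mathcal B$ and $\mathcal C$ gain exactly $y_1$, $0$ and $y_2$, respectively. Fix $y'$, and let $W$ be the value of $e^F$ at $y'$. For $y\ge y'$, substitute $u=e^{F(\mathcal A)}$ and $v=e^{F(\mathcal C)}$. Since $e^F\ge\max(W,u,v)$,

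$$\int_{y\ge y'}\mu_y(\mathcal A)\mu_y(\mathcal B)\mu_y(\mathcal C)\,dy\le e^{F(\mathcal B)}\int_0^\infty\!\!\int_0^\infty\frac{du\,dv}{\max(W,u,v)^3}=3\mu_{y'}(\mathcal B). \tag{6.4}$$

The two directions are orthogonal. The Gaussian part of the array has coordinates $\sigma_1Z_1$ and $\sigma_2Z_2$ along them, where $\sigma_1\ge c\sqrt\rho$ and $\sigma_2\ge c\sqrt r$. Here $Z_1,Z_2$ are independent standard normals, independent of the rest of the array.

Condition on the rest, and apply (6.4) to it with $y'=(\sigma_1z_1,\sigma_2z_2)$. Multiply by $|z_1z_2|\varphi(z_1)\varphi(z_2)$, where $\varphi$ is the normal density, and integrate. Since $\int_{-\infty}^z|u|\varphi(u)\,du\ge\varphi(z)$, Fubini's theorem gives

$$\mathbb E\big[\mu(\mathcal A)\mu(\mathcal B)\mu(\mathcal C)\big]\le\frac C{\sqrt{\rho r}}\,\mathbb E\big[|Z_1Z_2|\,\mu(\mathcal B)\big]. \tag{6.5}$$

*Step 2: summation.* Put $R=\max(\rho,r)$, $\gamma=\min(\rho,r)/R$ and $J=2+\log_2n$. Use the splitting

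$$|Z_1Z_2|\le A+(|Z_1Z_2|-A)^+,\qquad A=2\log(J/\gamma).$$

Consider the first part. A path that spends $m$ steps on line $l$ can belong to $\mathcal B$ only if $m/4<R\le m$. This leaves at most two values of $R$. For given $(\rho,r)$, the path belongs to $\mathcal B$ for at most $\min(\rho,r)$ values of $k$. Therefore

$$\sum_{k,l,\rho,r}\frac{A\,\mu(\mathcal B)}{\sqrt{\rho r}}\le C\sum_{\gamma=1,\frac12,\frac14,\dots}\sqrt\gamma\,\log(J/\gamma)\le C\log J.$$

For the second part, $\mathbb P(|Z_1Z_2|>u)\le e^{-u}$. So $U=(|Z_1Z_2|-A)^+$ satisfies $\|U\|_2\le\sqrt2\,\gamma/J$. If $R\le n/4$, then $\mathcal B\subset\Pi^c_{k,2R}$, and Lemma 4.2 gives $\sum_k\mathbb E[U\mu(\mathcal B)]\le CR\gamma/J$. If $R>n/4$, the same bound follows from $\mu(\mathcal B)\le1$. Since $\sqrt{\rho r}=R\sqrt\gamma$, the second part contributes at most $C\sum_{\rho,r}\sqrt\gamma/J\le C$.

Combining these bounds with (6.3) and (6.5) proves the lemma. ∎

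*Proof of Theorem 1.2.* Setting $\zeta_k$ to zero changes $T_k$ by a factor between $e^{-6|\zeta_k|}$ and $e^{6|\zeta_k|}$. The modified variable is independent of $\zeta_k$. Admissibility therefore gives $\mathbb E(|\xi_k|T_k)\le C\,\mathbb ET_k$.

Lemmas 4.3 and 6.1–6.3 now show that $|\mathbb E\Sigma|\le C\ell_d(n)$ for every smooth array. Integrating (6.1) and applying Proposition 5.2 gives

$$|\mathbb EF(\xi^P)-\mathbb EF(\xi^G)|\le C\ell_d(n).$$

By Lemma 4.3, the same bound holds for the two means of $M$. The reductions of Section 3.1 complete the proof. ∎

## 7 Rates That Attain the Bound

The construction makes three lines compete on many scales. The relevant quantities for a single scale are given in the next lemma, which is proved in the Appendix.

**Lemma 7.1.** *Let $r$ be a perfect square, and let $z$ be an integer with $1\le z\le r^{1/20}$. Let $P_0,P_1,P_2$ be independent Poisson variables with means $r$, $r+z\sqrt r$ and $r$. Let $G_0,G_1,G_2$ be independent normal variables with the same means and variances. Put $q=e^{-z^2/3}/(2\pi\sqrt3)$. For nonempty $I\subset\{0,1,2\}$,*

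$$\mathbb E\min_{l\in I}P_l-\mathbb E\min_{l\in I}G_l=\frac q2\,\mathbf 1\{I=\{0,1,2\}\}+O(r^{-2/5}).$$

*Moreover, $\mathbb P(G_1<\min(G_0,G_2))\le9q/z^2+O(r^{-2/5})$. The implied constants are absolute.*

Each scale of three-way competition thus contributes $q/2$ to the error. The competition ends only when the middle line wins, which takes at least of order $z^2/q$ scales. This suggests a total error of order $z^2$, the logarithm of the number of scales.

*Proof of Theorem 1.3.* It suffices to take $d=2$, since further stations of rate one do not affect the first two. We have $Q_1+Q_2=Y_0-D_2$. Writing superscripts $P$ and $G$ for the two models, we need a lower bound on $\mathbb ED_2^P(t)-\mathbb ED_2^G(t)$.

*Step 1: the rates.* Take a large integer $z$, and put

$$J=\lfloor z^2/(18q)\rfloor,\qquad\theta=2^{10J},\qquad r_j=\theta^{2j}.$$

A block of level $0$ is empty. A block of level $j$ consists of a block of level $j-1$, then an interval of length $r_j$ called a *gap*, and then another block of level $j-1$. Let $[0,t]$ be a block of level $J$. Its $2^J-1$ gaps form a binary tree.

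On a gap of level $j$, set $\lambda_1=1+z/\sqrt{r_j}$. Set $(\lambda_0,\lambda_2)=(5/4,3/4)$ on its first half and $(3/4,5/4)$ on its second half. The increments of $Y$ over the gap are then as in Lemma 7.1.

*Step 2: switches may be restricted to the ends of gaps.* By (3.1),

$$D_2(t)=\inf_{0\le t_1\le t_2\le t}\big\{(Y_0-Y_1)(t_1)+(Y_1-Y_2)(t_2)\big\}+Y_2(t).$$

Let $\hat D$ be the same expression with $t_1,t_2$ restricted to endpoints of gaps. Clearly $D_2^G(t)\le\hat D^G$. We claim that

$$\mathbb E\hat D^P\le\mathbb ED^P_2(t)+C. \tag{7.1}$$

Use unit time steps and $a=b=0$. The Poisson array is admissible and the rates are bounded, which is all that Section 4 requires. Lemma 4.3 gives $-\mathbb ED_2^P(t)\le\mathbb E\langle H\rangle+C$.

Move each switch of a path to the nearest endpoint of a gap, breaking ties to the left. This preserves the order of the switches. By the choice of rates, moving a switch a distance $u$ raises the deterministic part of the weight by at least $u/8$.

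Let $O_{k,r}$ be the largest norm of a sum of noise between time $k$ and a time within distance $r$ of $k$. The loss caused by moving a switch from $k$ is at most

$$\sum_{r\text{ dyadic}}U_{k,r},\qquad U_{k,r}=(2O_{k,r}-r/16)^+ .$$

Since $\mathbb EO_{k,r}^{12}\le Cr^6$, we have $\|U_{k,r}\|_2\le Cr^{-2}$. By Lemma 4.2, the expected loss under $\mu$ is at most

$$2\sum_{k,r}\mathbb E\big[U_{k,r}\,\mu(\Pi^c_{k,r})\big]\le C.$$

Hence $-\mathbb E\hat D^P\ge\mathbb E\langle H\rangle-C$, which proves (7.1).

*Step 3: the restricted optimum is found greedily.* A restricted path assigns a line to each gap, in nondecreasing order. Let $P_{v,l}$ and $G_{v,l}$ be the increments of line $l$ over gap $v$ in the two models.

Rio (2009) proved that a sum of i.i.d. variables with finite fourth moment can be coupled with a normal variable of the same mean and variance, at an $L^2$ distance bounded independently of the number of terms. Apply this to sums of unit Poisson variables, independently for each pair $(v,l)$. Then

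$$\Delta=\sum_{v,l}|P_{v,l}-G_{v,l}|\quad\text{satisfies}\quad\|\Delta\|_2\le C2^J.$$

Define a greedy path from the root downwards. At gap $v$, let $I_v$ be the set of lines compatible with the choices at its ancestors. Choose the $l\in I_v$ that minimizes $G_{v,l}$. The set $I_v$ is independent of the variables at $v$.

Let $W_v$ be the sum of $\max_lG_{u,l}-\min_lG_{u,l}$ over the strict descendants $u$ of $v$. It too is independent of the variables at $v$. If $v$ has level $j$, then $\mathbb EW_v\le Cz2^J\theta^{j-1}$.

Call a realization *good* if $\Delta\le\sqrt\theta$ and, for every $v$, the three values $G_{v,l}$ differ pairwise by more than $W_v+\sqrt\theta$. At level $j$ their differences have densities at most $\theta^{-j}$. The probability of a bad realization is therefore at most $Cz4^J/\sqrt\theta$.

On a good realization, the advantage of the best available line at each gap exceeds everything that can be gained at its descendants. This holds in both models, with the same best line. By induction from the root, the greedy path is optimal in both. Hence

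$$\hat D^P-\hat D^G=\sum_v\Big(\min_{l\in I_v}P_{v,l}-\min_{l\in I_v}G_{v,l}\Big).$$

On every realization, both sides are bounded by $\Delta$ in absolute value. By the Cauchy–Schwarz inequality, bad realizations contribute $O(\sqrt z\,2^{-J/2})$ to the expectations. Lemma 7.1 gives, as $z\to\infty$,

$$\mathbb E\hat D^P-\mathbb E\hat D^G=\frac q2\;\mathbb E\,\#\{v:I_v=\{0,1,2\}\}+o(1).$$

*Step 4: counting.* All three lines are available at the root. If a gap with three available lines chooses line $0$ or line $2$, then one of its children again has three available lines. By Lemma 7.1, this continues through all $J$ levels with probability at least $1-9qJ/z^2-o(1)\ge1/3$. Together with (7.1),

$$\mathbb ED_2^P(t)-\mathbb ED_2^G(t)\ge\frac{qJ}6-C\ge\frac{z^2}{108}-C'.$$

Finally, $t\le2\theta^{2J}$ and $\log J\le z^2$, so $\log\log\Lambda(t)\le3z^2$ for large $z$. Given $n$, take the largest integer $z$ with $3z^2\le\log\log n$. ∎

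## Appendix: Proof of Lemma 7.1

Let $\varrho_l=\mathbb EP_l$, and let $\Psi_l(y)=\mathbb P(G_l>y)$. The Edgeworth expansion for lattice sums (Esseen, 1945), evaluated halfway between lattice points, states that

$$\mathbb P(P_l>k)=\Psi_l(k+\tfrac12)-\frac{\varrho_l}6\Psi_l'''(k+\tfrac12)+O(1/r),$$

uniformly in integers $k$. Insert this into

$$\mathbb E\min_{l\in I}P_l=\sum_{k\ge0}\prod_{l\in I}\mathbb P(P_l>k).$$

Terms with $|k-r|>r^{3/5}$ differ negligibly from their Gaussian counterparts, by exponential tail bounds. For the other terms, the remainders and the products of corrections total $O(r^{-2/5})$. Replacing the midpoint sums by integrals costs $O(r^{-1/2})$. The difference of the expected minima is therefore

$$\sum_{l\in I}\frac{\varrho_l}6\,\frac{\partial^3}{\partial y_l^3}\,\mathbb E\min_{j\in I}(G_j+y_j)\Big|_{y=0}+O(r^{-2/5}).$$

Let $g(y)=\mathbb E\min_{j\in I}(y_j+Z_j)$, with independent standard normals $Z_j$. Its derivatives of each positive order are bounded, and the same is true when the variances are near one. After rescaling by $\sqrt r$, replacing $\varrho_1/r$ by one in the variance and in the coefficient costs $O(z/\sqrt r)$. The difference thus equals

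$$\frac16\sum_{l\in I}\partial_l^3g(0,z,0)+O(r^{-2/5}).$$

Now $\sum_{l\in I}\partial_lg=1$. If $I$ has one or two elements, it follows that $\sum_{l\in I}\partial_l^3g=0$. If $I$ has three elements, it follows that $\sum_l\partial_l^3g=3\,\partial_0\partial_1\partial_2g$. Differentiating the probability that line $1$ attains the minimum gives

$$\partial_0\partial_1\partial_2\,g(0,z,0)=\int\varphi(u)^2\varphi(u-z)\,du=q.$$

This proves the first claim.

For the second, the pair $(Z_0-Z_1,Z_2-Z_1)$ has density $(2\pi\sqrt3)^{-1}e^{-(u^2-uv+v^2)/3}$. At the point $(z+\alpha,z+\beta)$ with $\alpha,\beta\ge0$, this is at most $qe^{-z(\alpha+\beta)/3}$. Integration gives the bound $9q/z^2$. Restoring the variance of $G_1$ costs $O(z/\sqrt r)$ in total variation. ∎
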